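# Limits of source conditions at the initial guess for Tikhonov regularization of Hammerstein equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Argyros, Cho, George and Xiao (RACSAM 113:2813–2826, 2019) gave rates for nonlinear Tikhonov regularization under center-type Lipschitz conditions and a source condition at the initial guess. Their model problem is the Hammerstein operator $F(x)=Kg(\cdot,x)$ on $H^1(0,1)$. We determine how far such rates can be extended for this problem. We assume that $K$ is injective with $R(K^*)\subset H^1$, that $g\in C^4$ with $g_s>0$, and that $g_{ss}$ does not vanish identically along the initial guess. Then their adjoint center condition never holds. Whatever replaces it, and however the parameter is chosen, the optimal Hölder order can hold on a ball of source elements only if the singular values of the linearization decay at most geometrically. This threshold is sharp: every geometric decay is realized by problems for which their a posteriori rule is order optimal on a small ball of source elements. Beyond the threshold, for power nonlinearities and a constant initial guess, there is no Hölder rate at almost every admissible point of each line through the initial guess with a nonconstant direction in $R(F'(x_0)^*)$.

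**Keywords** Nonlinear ill-posed problems · Tikhonov regularization · Source condition · Saturation · Hammerstein equation

**Mathematics Subject Classification** 65J20 · 65J15 · 47J06 · 47A55

## 1 Introduction

Argyros, Cho, George and Xiao [1] studied an ill-posed equation
$$F(x)=y \tag{1.1}$$
between Hilbert spaces $X$ and $Y$, with data satisfying $\|y^\delta-y\|_Y\le\delta$. The solution $\hat x$ is approximated by a minimizer $x_\alpha^\delta$ of
$$\|F(x)-y^\delta\|_Y^2+\alpha\|x-x_0\|^2,\qquad x\in D(F), \tag{1.2}$$
where $x_0$ is an initial guess. The parameter is selected by the following rule, which goes back to [2, 6, 13].

**Rule 1** Fix $c_0>1$. If $\|F(x_0)-y^\delta\|_Y^2\le c_0\delta^2$, return $x_0$. Otherwise take a root $\alpha$ of
$$f(\alpha):=\alpha\big\|(\alpha I+F'(x_\alpha^\delta)F'(x_\alpha^\delta)^*)^{-1/2}(F(x_\alpha^\delta)-y^\delta)\big\|_Y^2=c_0\delta^2. \tag{1.3}$$

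The rates in [6, 13, 14] use a source condition formed with $F'(\hat x)$, which is unknown. In [1] it is formed with $A=F'(x_0)$. Its Hölder version is
$$\hat x-x_0\in X_\nu:=R(T^\nu),\qquad T=A^*A,\quad 0<\nu\le1. \tag{1.4}$$
We give $X_\nu$ the norm $|h|_\nu=\|T^{-\nu}h\|$. The nonlinearity is controlled in [1] by two center conditions on a small ball $B(x_0,r)$:
$$[F'(x)-A]h=A\varphi,\qquad \|\varphi\|\le L_0\|x-x_0\|\,\|h\|, \tag{1.5}$$
$$[F'(x)^*-A^*]Ah=T\varphi_1,\qquad \|\varphi_1\|\le L_0^*\|x-x_0\|\,\|h\|. \tag{1.6}$$
Under (1.4)–(1.6), [1, Theorem 2.5] states that Rule 1 gives the optimal order $\delta^{2\nu/(2\nu+1)}$. The model problem offered for these conditions is the Hammerstein operator [1, Example 1.6]. We study it under the following standing hypothesis.

**Assumption 1.1** Let $X=H^1(0,1)$ and $Y=L^2(0,1)$ be real, and let $F(x)=Kg(\cdot,x(\cdot))$, where:

1. $K:Y\to Y$ is bounded and injective, and $R(K^*)\subset H^1(0,1)$;
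2. $g=g(t,s)$ is of class $C^4$, with $g_s>0$, on a relatively open subset of $[0,1]\times\mathbb R$ whose vertical sections are intervals;
3. $D(F)$ contains an open ball $B(x_0,r)$ and consists of functions whose graphs lie in that subset.

Condition 1 holds for every injective integral operator with a Lipschitz kernel. Under Assumption 1.1, $F$ is injective and (1.5) holds near $x_0$. The operator $A$ is compact and injective, and we write $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values. To exclude affine problems we sometimes require
$$g_{ss}(\cdot,x_0(\cdot))\not\equiv0. \tag{1.7}$$

Our lower bounds concern the quantity
$$E(\delta,\hat x)=\sup_{\|y^\delta-F(\hat x)\|_Y\le\delta}\ \inf\{\|x-\hat x\|:\ x\text{ minimizes (1.2) for some }\alpha>0\}.$$
Here both $\alpha$ and the minimizer may be chosen with knowledge of $\hat x$. A lower bound for $E$ therefore applies to every parameter choice, including Rule 1 for small $\delta$ when $\hat x\neq x_0$.

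The results are as follows.

1. Under (1.7), condition (1.6) is false for every $K$. Its analogue of order $\mu$ forces $\sigma_n\ge cn^{-1/\mu}$ (Theorem 2.1).
2. Under (1.7), suppose that $E(\delta,\hat x)=O(\delta^{2\nu/(2\nu+1)})$ whenever $|\hat x-x_0|_\nu$ is small. Then
$$\sigma_n\ge cq^n\quad\text{for some }c,q>0. \tag{1.8}$$
This is the main result (Theorem 2.4). It needs no assumption on the singular vectors.
3. Let $x_0>0$ be constant, $g=s^\beta$ with $0<\beta\ne1$, and $u\in R(A^*)$ nonconstant. If (1.8) fails, there is no Hölder rate at $\hat x=x_0+\varepsilon u$ for almost every admissible $\varepsilon$ (Theorem 2.5).
4. The bound (1.8) is best possible. Let $x_0$ be constant and $g=g(s)$ analytic. For a class of kernels containing every geometric decay, Rule 1 attains the optimal order when $|\hat x-x_0|_\nu$ is small, although (1.6) fails under (1.7) (Theorem 2.7).
5. For the heat kernel, $g=s^2/2$, $x_0=1$ and $\hat x=1+\varepsilon\cos\pi t$ with small $\varepsilon>0$, we find the exact order of $E$. It is slower than every power of $\delta$, although (1.4) holds with $\nu=1$ (Example 3.1).

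**Remark 1.2** The classical saturation theorems put the barrier at $\delta^{2/3}$ for linear Tikhonov regularization [3, 9]. For the discrepancy principle the barrier is $\delta^{1/2}$, and this was extended to nonlinear problems by Scherzer [12] and Jin [5]. These barriers do not depend on how fast the singular values decay. The barrier found here does, and it has no linear counterpart. We know of no earlier result in which the Tikhonov rate under (1.4) restricts the degree of ill-posedness. The theorems of [6, 13, 14] are not contradicted, because their source condition is imposed at $\hat x$.

**Remark 1.3** Several tools are borrowed. Lemma 2.2 uses the familiar device of placing noise on one singular vector with an adverse sign; see [5, 9]. The first half of the proof of Lemma 2.3 is Voiculescu's obstruction to diagonalization modulo the trace class [15], obtained from a commutator of the kind studied by Putnam [10]. Lemma 2.6 is in substance the theory of [6, 14] in different coordinates, and is included for completeness. Theorem 2.7 uses the standard convolution estimate for Beurling weights.

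Section 2 contains the lower bounds and the matching positive result, and Sect. 3 contains examples.

## 2 Error analysis

Assumption 1.1 is in force throughout. The letters $c,C$ denote positive constants that may change from line to line.

The inner product of $X$ is $\langle h,z\rangle=\int_0^1(hz+h'z')\,dt$. Let $\iota:X\to Y$ be the embedding. Then $h=\iota^*f$ solves $h-h''=f$ with $h'(0)=h'(1)=0$. The operator $\iota^*$ is injective, and $\iota\iota^*$ has the eigenvalues $(1+\pi^2n^2)^{-1}$, $n\ge0$.

For $b\in X$, let $M_b$ be multiplication by $b$ on $X$, so that $\|M_b\|\le C\|b\|$. Its adjoint in $X$ satisfies
$$M_b^*\iota^*f=\iota^*(bf),\qquad f\in Y. \tag{2.1}$$
We also use
$$\|f\|_Y^2=\langle\iota^*f,f\rangle\le\|\iota^*f\|\,\|f\|,\qquad f\in X. \tag{2.2}$$

Put $a=g_s(\cdot,x_0)$ and
$$G(x)=\frac{g(\cdot,x)-g(\cdot,x_0)}{a},\qquad m(x)=\frac{a}{g_s(\cdot,x)},\qquad p(x)=M_{m(x)}^*(x-x_0).$$
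These are $C^2$ maps from $B(x_0,r)$ to $X$. We have
$$Ah=K(ah),\qquad F(x)=F(x_0)+AG(x),\qquad G'(x)=M_{1/m(x)}.$$
Applying $M_{m(x)}^*$ to the Euler equation shows that a minimizer $x\in B(x_0,r)$ of (1.2) satisfies
$$A^*(F(x)-y^\delta)+\alpha p(x)=0. \tag{2.3}$$

Let $(\sigma_n,u_n,v_n)$ be a singular system, with $Au_n=\sigma_nv_n$. Let $Q_n$ be the orthogonal projection onto the closed span of $\{u_j:j\ge n\}$. Its range has codimension $n-1$, and
$$\|h\|\le\sigma_n^{2\mu}|h|_\mu,\qquad h\in R(Q_n)\cap X_\mu. \tag{2.4}$$

Since $A^*v=\iota^*(aK^*v)$, we have $X_{1/2}=R(A^*)\subset\iota^*X$ and $\sigma_n=O(n^{-2})$. In particular $u_j=\iota^*w_j$, where $w_j=\sigma_j^{-1}aK^*v_j\in X$. The $w_j$ span a dense subspace of $Y$. Indeed, if $f$ is orthogonal to all of them, then $K(af)\in\overline{R(A)}$ is orthogonal to all $v_j$, and so $f=0$.

We begin with the hypothesis of [1].

**Theorem 2.1** *Assume (1.7). Suppose that for some $\mu\in(0,1]$ and $L>0$,*
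$$|(G'(x)^*-I)h|_\mu\le L\|x-x_0\|\,|h|_\mu,\qquad x\in B(x_0,r),\ h\in X_\mu. \tag{2.5}$$
*Then $\sigma_n\ge cn^{-1/\mu}$. In particular, (1.6) does not hold on any ball about $x_0$.*

*Proof* Let $\gamma=g_{ss}(\cdot,x_0)/a$. For $z\in X$ we have $1/m(x_0+\varepsilon z)=1+\varepsilon\gamma z+o(\varepsilon)$ in $X$. Closed balls of $X_\mu$ are closed in $X$, so (2.5) gives
$$|M_{\gamma z}^*h|_\mu\le L\|z\|\,|h|_\mu .$$
By density there is a $j$ with $V:=\gamma w_j\not\equiv0$. Taking $h=u_j$ and using (2.1), we get
$$|\iota^*(Vz)|_\mu\le C\|z\|,\qquad z\in X.$$

Choose an interval on which the continuous function $V$ is bounded away from zero. Consider the span of the first $n$ Dirichlet sine functions of this interval, extended by zero. On this span $\|z\|\le Cn\|z\|_Y$, and hence
$$\|\iota^*(Vz)\|\,\|z\|\ge\Big|\int_0^1Vz^2\,dt\Big|\ge cn^{-2}\|z\|^2 .$$
The span contains a $z\ne0$ with $\iota^*(Vz)\in R(Q_n)$. By (2.4), $\sigma_n^{2\mu}\ge cn^{-2}$.

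Finally, $[F'(x)^*-A^*]Ah=(G'(x)^*-I)Th$. Thus (1.6) is (2.5) with $\mu=1$, which is incompatible with $\sigma_n=O(n^{-2})$. □

The same proof excludes (1.6) for every injective $K$ with a merely continuous kernel, since then $w_j$ is continuous and $\sigma_n=o(1/n)$. The verification of (1.6) in [1, Example 1.6] moves a multiplication operator across integral operators with which it does not commute.

The failure of a sufficient condition says nothing yet about the rate. The next lemma bounds the error itself.

**Lemma 2.2** *For each $\hat x\in B(x_0,r)$ there is $c>0$ such that, for all $\delta>0$ and $n\ge1$,*
$$E(\delta,\hat x)\ge c\min\{1,\ \delta/\sigma_n,\ \|Q_np(\hat x)\|\}. \tag{2.6}$$
*If $E(\delta,\hat x)=O(\delta^{2\nu/(2\nu+1)})$, then $\|Q_np(\hat x)\|=O(\sigma_n^{2\nu})$.*

*Proof* Choose $\rho,L>0$ such that $G$ and $p$ are $L$-Lipschitz on $B(\hat x,\rho)\subset B(x_0,r)$. After changing the signs of $u_n$ and $v_n$, we may assume $\langle p(\hat x),u_n\rangle\le0$. Put $y^\delta=F(\hat x)+\delta v_n$.

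Let $x$ minimize (1.2) for some $\alpha>0$, and put $e=\|x-\hat x\|$. We may assume $e<\rho$ and $Le\le\delta/(2\sigma_n)$, since otherwise $e$ already has the required size. With $d=G(x)-G(\hat x)$, equation (2.3) reads
$$\alpha p(x)=\delta\sigma_nu_n-Td,\qquad \|d\|\le Le.$$
Pairing with $u_n$ gives
$$\alpha Le\ge\alpha\langle p(x),u_n\rangle\ge\delta\sigma_n-\sigma_n^2Le\ge\tfrac12\delta\sigma_n.$$
Applying $Q_n$ instead gives
$$\alpha\|Q_np(x)\|\le\delta\sigma_n+\sigma_n^2Le\le\tfrac32\delta\sigma_n\le3\alpha Le.$$
Hence $\|Q_np(\hat x)\|\le4Le$, which proves (2.6).

For the last claim take $\delta=\Lambda\sigma_n^{2\nu+1}$. For large $n$ we have $E(\delta,\hat x)\le C\Lambda^{2\nu/(2\nu+1)}\sigma_n^{2\nu}$. Fix $\Lambda$ so large that this is smaller than $c\Lambda\sigma_n^{2\nu}=c\delta/\sigma_n$. For large $n$ it is also smaller than $c$. The minimum in (2.6) must then be its third entry. □

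**Lemma 2.3** *Let $M$ be a bounded self-adjoint operator on $Y$ with a nonzero absolutely continuous part, and let $W$ be of trace class. Let $Z$ be a Hilbert space that is densely and compactly embedded in $Y$. If $S=M+W$ restricts to a bounded operator on $Z$, then the singular values $s_n$ of the embedding satisfy $s_n\ge cq^n$ for some $c,q>0$.*

*Proof* On some reducing subspace, $M$ is unitarily equivalent to multiplication by $\lambda$ on $L^2(\Sigma)$, where $\Sigma\subset\mathbb R$ is bounded and has positive measure. On this subspace let $\mathcal H$ be the singular integral operator with kernel $(\lambda-\lambda')^{-1}$, and let $\mathcal H=0$ on the orthogonal complement. It is bounded, being a multiple of a compression of the Hilbert transform. Moreover,
$$M\mathcal H-\mathcal HM=\langle\cdot,e\rangle_Y\,e,$$
where $e\neq0$ corresponds to the constant function $1$ on $\Sigma$.

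Choose an orthonormal basis $(e_j)$ of $Y$ such that $\|f\|_Z^2=\sum_js_j^{-2}\langle f,e_j\rangle_Y^2$. Let $P_n$ project onto the span of $e_1,\dots,e_n$. Since $P_n$ has finite rank and $M$ is self-adjoint,
$$\|P_ne\|_Y^2=\operatorname{tr}\big(P_n(M\mathcal H-\mathcal HM)\big)=\operatorname{tr}\big((P_nM-MP_n)\mathcal H\big)\le2\|\mathcal H\|\,\|(I-P_n)MP_n\|_{\rm tr}.$$
The left side tends to $\|e\|_Y^2>0$, while $\|(I-P_n)W\|_{\rm tr}\to0$. Hence, for all large $n$,
$$c\le\|(I-P_n)SP_n\|_{\rm tr}\le\sum_{j\le n}\|(I-P_n)Se_j\|_Y\le s_{n+1}\sum_{j\le n}\|Se_j\|_Z\le Cs_{n+1}\sum_{j\le n}s_j^{-1}.$$
The sums $b_n=\sum_{j\le n}s_j^{-1}$ therefore satisfy $b_{n+1}\le(1+C/c)b_n$ for large $n$. Since $s_n^{-1}\le b_n$, the claim follows. □

For $0<\nu\le1$ define
$$U_\nu=\{u\in X_\nu:\ \|u\|<r\text{ and the function }m(x_0+u)\text{ is not constant}\}.$$
This set is open in $X_\nu$. Among the $u$ with $\|u\|<r$, it omits only those for which $F'(x_0+u)$ is a scalar multiple of $A$.

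**Theorem 2.4** *Let $0<\nu\le1$ and suppose that $\liminf_n\sigma_n^{1/n}=0$, that is, (1.8) fails. Then the set of $u\in U_\nu$ for which*
$$E(\delta,x_0+u)=O(\delta^{2\nu/(2\nu+1)}) \tag{2.7}$$
*is meagre in $X_\nu$. If also (1.7) holds, every neighborhood of $0$ in $X_\nu$ contains a $u$ for which (2.7) fails.*

*Proof* Suppose that the set is not meagre. We derive (1.8).

*Step 1: a uniform bound on a ball.* By Lemma 2.2, the set is covered by the relatively closed subsets
$$\{u\in U_\nu:\ \|Q_np(x_0+u)\|\le L\sigma_n^{2\nu}\text{ for all }n\},\qquad L\in\mathbb N,$$
of $U_\nu$. One of them therefore contains a ball $\{u:|u-\bar u|_\nu\le\eta\}$. We may take $\bar u$ to be a finite combination of the $u_j$, so that $\bar u=\iota^*w$ with $w\in X$.

Put $\bar x=x_0+\bar u$ and $P=p'(\bar x)$. After decreasing $\eta$, we have
$$\|p(\bar x+h)-p(\bar x)-Ph\|\le C\|h\|^2\qquad\text{for }|h|_\nu\le\eta. \tag{2.8}$$

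*Step 2: $P$ is bounded on $X_\mu$ for $\mu=\nu/4$.* For $k\ge0$, let $\Pi_k$ project onto the span of those $u_j$ with $2^{-k-1}<\sigma_j/\sigma_1\le2^{-k}$. By Step 1,
$$\|\Pi_kp(\bar x+h)\|\le C2^{-2\nu k}\qquad\text{for }|h|_\nu\le\eta.$$
Let $k\ge l$, and let $h\in R(\Pi_l)$ with $\|h\|=1$. Then $|h|_\nu\le C2^{2\nu l}$. Thus $\varepsilon=c2^{-\nu(k+l)}$ satisfies $|\varepsilon h|_\nu\le\eta$, with $c$ independent of $k$ and $l$. From (2.8),
$$\|\Pi_kPh\|\le C\big(\varepsilon^{-1}2^{-2\nu k}+\varepsilon\big)\le C2^{-\nu(k-l)}.$$
For $k<l$ we use $\|\Pi_kP\Pi_l\|\le\|P\|$. Together these bounds give, for every $h\in X_\mu$,
$$2^{\nu k/2}\|\Pi_kPh\|\le C\sum_l2^{-\nu|k-l|/2}\,2^{\nu l/2}\|\Pi_lh\|.$$
Since $|h|_\mu^2$ is equivalent to $\sum_k2^{\nu k}\|\Pi_kh\|^2$, Young's inequality yields $|Ph|_\mu\le C|h|_\mu$.

*Step 3: the structure of $P$.* Put $\bar m=m(\bar x)$ and $b=a\,\partial_s(1/g_s)(\cdot,\bar x)\in X$. Then $Ph=M_{\bar m}^*h+M_{bh}^*\bar u$. By (2.1),
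$$P\iota^*f=\iota^*Sf,\qquad Sf:=\bar mf+bw\,\iota\iota^*f,\qquad f\in Y. \tag{2.9}$$
The second term of $S$ is of trace class on $Y$, because $bw$ is bounded and $\iota\iota^*$ is of trace class.

The first term is self-adjoint on $Y$ and has a nonzero absolutely continuous part. To see this, note that $\bar m\in H^1$ is not constant, so $\{\bar m'\ne0\}$ has positive measure. The derivative of an $H^1$ function vanishes almost everywhere on the preimage of any null set. Hence the indicator function of $\{\bar m'\ne0\}$ has an absolutely continuous spectral measure.

*Step 4: conclusion.* Consider the Hilbert space
$$Z=\{f\in X:\iota^*f\in X_\mu\},\qquad \|f\|_Z^2=\|f\|^2+|\iota^*f|_\mu^2.$$
It is compactly embedded in $Y$, and it is dense there because it contains every $w_j$. The operator $S$ is bounded on $X$, since $\bar m,b,w\in X$. By Step 2 and (2.9), it is bounded on $Z$.

Lemma 2.3 now provides, for every $n$, an $n$-dimensional subspace of $Z$ on which $\|f\|_Y\ge cq^n\|f\|_Z$. On this subspace (2.2) gives
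$$\|\iota^*f\|\ge c^2q^{2n}\|f\|_Z\ge c^2q^{2n}|\iota^*f|_\mu.$$
The subspace contains an $f\ne0$ with $\iota^*f\in R(Q_n)$. By (2.4), $\sigma_n^{2\mu}\ge c^2q^{2n}$. This is (1.8), a contradiction.

It remains to prove the last assertion. Assume (1.7), and let $\gamma=g_{ss}(\cdot,x_0)/a$. The $h\in X$ for which $\gamma h$ is constant form a proper closed subspace, so some $h\in X_\nu$ lies outside it. Since $m(x_0+\varepsilon h)=1-\varepsilon\gamma h+o(\varepsilon)$, we have $\varepsilon h\in U_\nu$ for small $\varepsilon\ne0$. Thus $U_\nu$ meets every neighborhood of $0$, and Baire's theorem finishes the proof. □

For many nonlinearities the loss is much larger. In the next two theorems $x_0$ is constant and $g=g(s)$ is real analytic on an open interval $J$. We write
$$\phi(s)=\frac{g'(x_0)}{g'(x_0+s)},\qquad \phi(s)=\sum_{k\ge0}\phi_ks^k\ \text{ near }s=0,$$
so that $m(x_0+u)=\phi(u)$.

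**Theorem 2.5** *Let $x_0$ be constant and $g=g(s)$ real analytic. Assume that*
$$\liminf_{k\to\infty}|\phi_{\ell k}|^{1/k}>0\quad\text{for some integer }\ell\ge1. \tag{2.10}$$
*Let $u\in X_{1/2}$ be nonconstant, and let $\mathcal N\subset\mathbb N$ be infinite. Then, for almost every $\varepsilon$ with $\|\varepsilon u\|<r$,*
$$\limsup_{n\in\mathcal N}E(\sigma_n,x_0+\varepsilon u)^{1/n}>0. \tag{2.11}$$
*In particular, if (1.8) fails, then for almost every such $\varepsilon$ there is no $\kappa>0$ with $E(\delta,x_0+\varepsilon u)=O(\delta^\kappa)$.*

Condition (2.10) holds for $g=s^\beta$ with $0<\beta\ne1$ and $x_0>0$, since then $\phi(s)=(1+s/x_0)^{1-\beta}$. This includes the powers $s^{1+1/n}$ considered in [1, Sect. 3].

*Proof* Write $u=\iota^*w$ with $w\in X$. Then $u\in C^2[0,1]$, $u-u''=w$ and $u'(0)=u'(1)=0$.

There is a compact interval $I_0$ of positive length on which neither $u'$ nor $w$ vanishes. Otherwise $w=0$ on a component of $\{u'\ne0\}$. Since $u'$ vanishes at the endpoints of that component, integration by parts would give $\int(u'^2+u^2)=0$ over it, which is impossible.

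By (2.1),
$$p(x_0+\varepsilon u)=\varepsilon\Psi(\varepsilon),\qquad \Psi(\varepsilon)=\iota^*(\phi(\varepsilon u)w).$$
Let $\Sigma$ be the set of admissible $\varepsilon\ne0$ for which $\|Q_n\Psi(\varepsilon)\|^{1/n}\to0$ along $\mathcal N$. By (2.6) with $\delta=\sigma_n$, it suffices to show that $\Sigma$ is a null set.

Suppose it is not. Egorov's theorem gives a compact set $\Sigma'\subset\Sigma$ of positive measure such that
$$\eta_n:=\sup_{\Sigma'}\|Q_n\Psi\|\quad\text{satisfies}\quad\eta_n^{1/n}\to0\ \text{ along }\mathcal N.$$
The map $\Psi$ extends to a bounded holomorphic function, with values in the complexification of $X$, on an open rectangle $\mathcal R$ containing $\Sigma'\cup\{0\}$. Fix a closed disk about $0$ in the domain $\mathcal R\setminus\Sigma'$.

The set $\Sigma'$ has positive capacity. Its harmonic measure with respect to $\mathcal R\setminus\Sigma'$ is therefore at least some $\theta>0$ on the disk. Apply the two-constants theorem [11, Sect. 4.3] to the subharmonic function $\log\|Q_n\Psi\|$. For large $n\in\mathcal N$ it gives $\|Q_n\Psi\|\le C\eta_n^\theta$ on the disk.

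The Taylor coefficients of $\Psi$ at $0$ are $\phi_k\iota^*(u^kw)$. Cauchy's estimates and (2.10) give, for large $n\in\mathcal N$,
$$\|Q_n\iota^*(u^{\ell k}w)\|\le C^n\eta_n^\theta,\qquad n\le k<2n.$$
Choose $\psi(s)=\sum_{k=n}^{2n-1}c_ks^{\ell k}$ with $\sum c_k^2=1$ and $\iota^*(\psi(u)w)\in R(Q_n)$. Then
$$\|\iota^*(\psi(u)w)\|\le C^n\eta_n^\theta. \tag{2.12}$$

On the other hand, $\|\psi(u)w\|\le C^n$, because $X$ is a Banach algebra. A change of variable on $I_0$ gives
$$\|\psi(u)w\|_Y\ge c\|\psi\|_{L^2(u(I_0))}\ge c^n.$$
The last inequality follows by expanding $\psi$ in the orthonormal Legendre polynomials of the interval $u(I_0)$, whose coefficients grow at most geometrically with the degree. By (2.2), $\|\iota^*(\psi(u)w)\|\ge c^n$. This contradicts (2.12) and proves (2.11).

If (1.8) fails, choose $\mathcal N$ such that $\sigma_n^{1/n}\to0$ along it. A Hölder rate would then contradict (2.11). □

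We now show that (1.8) cannot be strengthened. The first step holds in the full generality of Assumption 1.1.

**Lemma 2.6** *Given $c_0>1$, there is $\rho>0$ such that the following holds whenever $0<\|\hat x-x_0\|\le\rho$.*

1. *For $\alpha\ge\alpha_0:=(c_0-1)\delta^2/(2\|\hat x-x_0\|^2)$, the functional (1.2) has a unique minimizer, and*
$$\|x_\alpha^\delta-\hat x\|\le C\Big(\frac{\delta}{\sqrt\alpha}+\|\alpha(\alpha I+T)^{-1}p(\hat x)\|\Big). \tag{2.13}$$
2. *For small $\delta$, equation (1.3) has a root. If $p(\hat x)\in X_\nu$ with $0<\nu\le1$, then every root gives $\|x_\alpha^\delta-\hat x\|\le C\delta^{2\nu/(2\nu+1)}$, uniformly in $y^\delta$.*

*Proof* Since $G(x_0)=0$ and $G'(x_0)=I$, the function $\Phi(z)=\frac12\|G^{-1}(z)-x_0\|^2$ is $C^2$ near $0$. It satisfies $\nabla\Phi(G(x))=p(x)$ and $\Phi''(0)=I$.

Fix $1<\vartheta<\min\{c_0,2\}$. Choose a closed ball $\mathcal B$ about $0$ with $G^{-1}(\mathcal B)\subset B(x_0,r)$, so small that $\Phi''(z)$ and $G'(x)G'(x)^*$ lie between $\vartheta^{-1/2}I$ and $\vartheta^{1/2}I$ for $z=G(x)\in\mathcal B$.

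For $\alpha\ge\alpha_0$, any $x$ at which (1.2) is no larger than at $\hat x$ satisfies
$$\|x-x_0\|^2\le\frac{c_0+1}{c_0-1}\|\hat x-x_0\|^2.$$
For small $\rho$ this implies $G(x)\in\mathcal B$. So (1.2) reduces to minimizing the strongly convex functional $\|Az+F(x_0)-y^\delta\|_Y^2+2\alpha\Phi(z)$ over $\mathcal B$. The minimizer exists, is unique and depends continuously on $\alpha$.

Put $d=G(x_\alpha^\delta)-G(\hat x)$ and $\xi=y^\delta-y$. Let $H$ be the average of $\Phi''$ over the segment from $G(\hat x)$ to $G(x_\alpha^\delta)$. Then (2.3) becomes
$$A^*(Ad-\xi)+\alpha(p(\hat x)+Hd)=0. \tag{2.14}$$
Hence $(\alpha I+T)d=A^*\xi-\alpha p(\hat x)-\alpha(H-I)d$. Since $\|H-I\|\le\frac12$ and $\|x_\alpha^\delta-\hat x\|\le C\|d\|$, this gives (2.13).

For any $\alpha>0$ and any minimizer,
$$f(\alpha)\le\|F(x_\alpha^\delta)-y^\delta\|_Y^2\le\delta^2+\alpha\|\hat x-x_0\|^2.$$
Thus $f(\alpha)<c_0\delta^2$ for $\alpha\le\alpha_0$. On $[\alpha_0,\infty)$ the function $f$ is continuous. It tends to $\|F(x_0)-y^\delta\|_Y^2$ at infinity, and this limit exceeds $c_0\delta^2$ for small $\delta$. So roots exist, and all of them exceed $\alpha_0$.

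Fix a root and put $\tilde A=AH^{-1/2}$, $\tilde T=\tilde A^*\tilde A$ and $\tilde p=H^{-1/2}p(\hat x)$. Also put $R_\alpha=\alpha(\alpha I+\tilde A\tilde A^*)^{-1}$. From (2.14),
$$H^{1/2}d=(\alpha I+\tilde T)^{-1}(\tilde A^*\xi-\alpha\tilde p),\qquad F(x_\alpha^\delta)-y^\delta=-R_\alpha(\xi+\tilde A\tilde p). \tag{2.15}$$
Since $TH^{-1/2}=H^{1/2}\tilde T$, the Heinz–Kato inequality gives $\|T^\nu H^{-1/2}h\|\le C\|\tilde T^\nu h\|$ for all $h$. By duality, $\tilde p=\tilde T^\nu\omega$ with $\|\omega\|\le C|p(\hat x)|_\nu$.

Each of $F'(x_\alpha^\delta)F'(x_\alpha^\delta)^*$ and $\tilde A\tilde A^*$ is at most $\vartheta$ times the other. So $f(\alpha)$ is within a factor $\vartheta$ of $\|R_\alpha^{3/2}(\xi+\tilde A\tilde p)\|_Y^2$. Writing $\Delta=\|R_\alpha^{3/2}\tilde A\tilde p\|_Y$, we obtain
$$\big(\sqrt{c_0/\vartheta}-1\big)\delta\le\Delta\le\big(\sqrt{c_0\vartheta}+1\big)\delta.$$

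The spectral theorem gives $\Delta\le\alpha^{\nu+1/2}\|\omega\|$, and hence $\delta/\sqrt\alpha\le C\delta^{2\nu/(2\nu+1)}$. Since $(2\nu+1)/(2\nu)\ge3/2$, Hölder's inequality for the spectral measure of $\omega$ gives
$$\|\alpha(\alpha I+\tilde T)^{-1}\tilde p\|\le\|\omega\|^{1/(2\nu+1)}\Delta^{2\nu/(2\nu+1)}\le C\delta^{2\nu/(2\nu+1)}.$$
Inserting these two bounds in (2.15) proves the claim. □

**Theorem 2.7** *Let $x_0$ be constant and $g=g(s)$ real analytic. Suppose that $K\cos\pi nt=\kappa_n\cos\pi nt$ for $n\ge0$, and that the numbers $\lambda_n=|\kappa_n|(1+\pi^2n^2)^{-1/2}$ satisfy*
$$\lambda_{|j+k|}\ge c\,\lambda_{|j|}\lambda_{|k|},\qquad j,k\in\mathbb Z. \tag{2.16}$$
*Then for every $\nu\in(0,1]$ and $c_0>1$ there is $\eta>0$ with the following property. If $0<|\hat x-x_0|_\nu\le\eta$, then Rule 1 is well defined for small $\delta$ and gives $\|x_\alpha^\delta-\hat x\|=O(\delta^{2\nu/(2\nu+1)})$.*

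*Proof* Extend $h\in X$ evenly and write $h=\sum_{n\in\mathbb Z}h_ne^{i\pi nt}$. With $\varrho_n=1+\pi^2n^2$ we have $\|h\|^2=\sum\varrho_nh_n^2$. The operator $T$ multiplies $h_n$ by $(a\lambda_{|n|})^2$.

Put $\omega_n=(a\lambda_{|n|})^{-2\nu}$. By (2.16), $\omega_{j+k}\le C\omega_j\omega_k$. For $h\in X_\nu$, let $h^\sharp$ be the function with coefficients $\omega_n|h_n|$, so that $\|h^\sharp\|=|h|_\nu$. From
$$(M_h^*z)_n=\varrho_n^{-1}\sum_jh_{n-j}\varrho_jz_j$$
we get $\omega_n|(M_h^*z)_n|\le C(M_{h^\sharp}^*z^\sharp)_n$. Therefore
$$|M_h^*z|_\nu\le C\|M_{h^\sharp}^*z^\sharp\|\le C|h|_\nu|z|_\nu,\qquad h,z\in X_\nu.$$
For small $|u|_\nu$, the series $p(x_0+u)=\sum_k\phi_k(M_u^*)^ku$ thus converges in $X_\nu$. Lemma 2.6 applies. □

**Remark 2.8** The loss in Theorems 2.4 and 2.5 is due to the functional (1.2), not to a lack of information in the data. Suppose that $\hat x$ lies in an open ball about $x_0$ on which $\|G'-I\|\le\frac12$. The map
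$$x\mapsto x-(\alpha I+T)^{-1}\big[A^*(F(x)-y^\delta)+\alpha(x-x_0)\big]$$
has derivative of norm at most $\frac12$ there. It moves $\hat x$ by at most $\delta/(2\sqrt\alpha)+\alpha^\nu|\hat x-x_0|_\nu$. For $\alpha=\delta^{2/(2\nu+1)}$ and small $\delta$, it therefore has a fixed point within $O(\delta^{2\nu/(2\nu+1)})$ of $\hat x$, whatever the decay of $\sigma_n$. This is the known mechanism behind frozen-derivative methods; see [8], and [7] for other methods based on range invariance.

## 3 Examples

The first example gives the exact size of the loss.

**Example 3.1** Let $K$ be the Neumann heat operator at time $\tau>0$, so that $\kappa_n=e^{-\tau\pi^2n^2}$. Let $g(s)=s^2/2$ on $(0,\infty)$, $x_0=1$, and $\hat x=1+\varepsilon\cos\pi t$ with a fixed small $\varepsilon>0$. Then $\hat x-x_0$ is an eigenvector of $T$, so (1.4) holds with $\nu=1$. Put
$$q=\frac{\varepsilon}{1+\sqrt{1-\varepsilon^2}},\qquad N=\frac1\pi\sqrt{\frac{\log(1/\delta)}{\tau}}.$$
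We claim that, as $\delta\to0$,
$$c\,\frac{q^N}{N}\le E(\delta,\hat x)\le C\,\frac{q^N}{N}. \tag{3.1}$$

Here $\sigma_{n+1}=\lambda_n$, in the notation of Theorem 2.7. By (2.1),
$$p(\hat x)=(1+\pi^2)\,\iota^*\Big(1-\frac1{\hat x}\Big),\qquad \frac1{\hat x}=\frac{1+2\sum_{n\ge1}(-q)^n\cos\pi nt}{\sqrt{1-\varepsilon^2}}.$$
Hence $\|Q_{n+1}p(\hat x)\|$ is comparable to $q^n/n$. For $n=\lceil N\rceil$ we have $\lambda_n\le\delta$, so (2.6) gives the lower bound.

For the upper bound, take $n=\lceil N\rceil-j$ with a fixed integer $j\ge2$, and $\alpha=\lambda_n^2q^n/n$. Then
$$\|\alpha(\alpha I+T)^{-1}p(\hat x)\|\le\alpha\lambda_n^{-2}\|p(\hat x)\|+\|Q_{n+1}p(\hat x)\|\le Cq^n/n.$$
Also $\delta/\lambda_n\le Cn\,e^{-\tau\pi^2(j-1)N}$. If $j$ is large enough, this is at most $(q^n/n)^{3/2}$ for small $\delta$. Then $\delta/\sqrt\alpha\le q^n/n$, and in particular $\alpha\ge\alpha_0$. Now (2.13) completes the proof of (3.1).

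Thus the best parameter yields an error of order $\exp(-C\sqrt{\log(1/\delta)})$, up to the factor $1/N$. The frozen method of Remark 2.8 yields $O(\delta^{2/3})$ on the same data.

**Example 3.2** The Gaussian kernel $e^{-(t-t')^2}$ and the Laplace kernel $e^{-tt'}$ define injective operators on $L^2(0,1)$. Truncating their Taylor series in $t$ shows that $\sigma_n^{1/n}\to0$. By Theorem 2.4, for every $g$ satisfying Assumption 1.1 and (1.7), and for every $\nu\in(0,1]$, no parameter choice is order optimal on any ball about $0$ in $X_\nu$.

The next example shows that both spectral bounds are attained.

**Example 3.3** Let $x_0$ be constant and $g=g(s)$ real analytic with $g''(x_0)\ne0$.

For any $q\in(0,1)$, the sequence $\lambda_n=q^n$ satisfies (2.16). So Theorem 2.7 applies with $\sigma_{n+1}=aq^n$, and neither (1.8) nor its range of $q$ can be improved. The Poisson kernel $\kappa_n=q^n$ is also covered. In both cases (1.6) fails.

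For $0<\mu\le\frac12$, take instead $\lambda_n=(1+\pi^2n^2)^{-1/(2\mu)}$. Then $T^\mu=a^{2\mu}\iota^*\iota$ and $X_\mu=\iota^*X$. By (2.1), condition (2.5) holds near $x_0$. Hence the exponent $1/\mu$ in Theorem 2.1 is sharp. For $\mu=\frac12$, condition (2.5) says that $F'(x)=R_xA$ with $\|R_x-I\|\le L\|x-x_0\|$, a centered form of the condition used for Landweber iteration in [4]. Under Assumption 1.1 and (1.7), it can therefore hold only if $\sigma_n$ is comparable to $n^{-2}$.

The last example shows that the exceptional set in Theorem 2.4 need not be empty, and that (2.10) cannot simply be dropped.

**Example 3.4** Keep $K$ and $x_0$ from Example 3.1, but take $g(s)=\log s$. Then $\phi(s)=1+s$. For $\hat x=1+\varepsilon\cos\pi t$, the function $p(\hat x)$ is a cosine polynomial and so belongs to $X_1$. By Lemma 2.6, Rule 1 attains $O(\delta^{2/3})$ for every small $\varepsilon\ne0$. By Theorem 2.4, the elements of $U_1$ at which this order is attained still form a meagre set.
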